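\documentclass[11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{latexsym,amsfonts,amsmath}

\def\RR{\mathbb{R}}
\def\CE{\hat{\cal C}(E)}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]

\begin{document}
\title{On mixtures with prescribed weights in a mathematical programming problem in a convex space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\par\noindent{\bf Abstract:} Under mild conditions, an affine program with $J$ constraints in a compact convex space is solved by a mixture of $J+1$ extreme points, whose weights depend on the data. We ask what can be guaranteed when the weights $\alpha_1\ge\alpha_2\ge\dots$ must be fixed before the problem is known. Let the objective and constraint functions be nonnegative, and allow the $j$-th of them to exceed its target by a factor $c_j\ge 1$. We prove that the weights suit every problem if and only if
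$$(\alpha_1+\dots+\alpha_{l-1})\sup_j\frac{1}{c_j}+\alpha_l\sum_j\frac{1}{c_j}\le 1\quad\mbox{for all } l.$$
If only the number $k$ of extreme points is fixed, the criterion is $\sum_j 1/c_j\le k$. Both results allow countably many constraints, and in the first one the extreme points can be selected online. We also find the exact worst-case performance of mixtures of $k$ extreme points in every symmetric norm.
\bigskip

\section{Introduction}\label{SecIntro}

A basic principle of constrained optimization, see e.g., \cite{Dubins,FS}, says that $J$ affine constraints call for a mixture of at most $J+1$ extreme points. Piunovskiy and Zhang \cite{PZ} established it in compact convex spaces that need not lie in a vector space, for lower semicontinuous affine functions that are bounded below and may take the value $+\infty$. This is the setting of Markov decision processes with total costs, where the principle leads to lotteries over $J+1$ deterministic stationary strategies, see \cite{PZ2}.

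Such a lottery may be unavailable. A controller who uses one deterministic strategy in each of $k$ episodes has only the weights $1/k,\dots,1/k$. If the episodes are discounted, the weights form a given geometric sequence. Moreover, $J$ may be much larger than the number of strategies one can afford. This leads to the question studied here: \emph{what remains of the theorem in \cite{PZ} if the weights of the mixture, or just their number, are fixed in advance?} As the functions in \cite{PZ} are bounded on one side only, we shift them to be nonnegative and measure the loss by factors: the $j$-th function may exceed its target $c_j$ times.

We answer this question for all weights and all factors. The answer depends on the factors only through $s=\sum_j 1/c_j$ and $a=\sup_j 1/c_j$. Theorem \ref{T1} is the criterion for prescribed weights. Theorem \ref{T2} says that $k$ freely weighted extreme points always suffice exactly when $s\le k$. Thus a constraint relaxed by the factor $c$ counts as $1/c$ of a constraint, and the number $J+1$ in \cite{PZ} is the value of $s$ for $c_j\equiv 1$. Theorem \ref{T3} is an online version of Theorem \ref{T1}, and Theorem \ref{T4} deals with losses measured by a symmetric norm. In each case, no convex space is worse than a finite dimensional simplex.

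Some special cases follow from earlier work. If all the $c_j$ are equal, one can take the lottery from \cite{PZ} and assign the given weights greedily to its $J+1$ points. This argument goes back to Kakeya \cite{Kakeya}. It was used for geometric weights in repeated games \cite{FM,Sorin}, and for general weights in speed-robust scheduling \cite{Eberle,MS}. For equal factors, our criterion is the inequality in \cite[Theorem 2.1]{MS}, and our counterexamples are weighted versions of the instances with one fast machine in \cite{Eberle,MS}. The case $k=1$ is the weighted sum method, cf.\ \cite{Bazgan}. Applied to groups of constraints, that method bounds the number of extreme points by the number of unit bins needed to pack the numbers $1/c_j$, which can be close to $2s$.

For general factors, we know of no earlier sharp result. With $k$ equal weights, the higher rank form of the Marcus--Spielman--Srivastava theorem \cite{MSS}, due to Cohen and to Br\"and\'en, see \cite{Branden}, can be applied to diagonal matrices. Its usual bound gives the sufficient condition $(\sqrt a+\sqrt{s/k})^2\le 1$, whereas the exact condition turns out to be $a+(s-a)/k\le 1$. Approximate Carath\'eodory theorems such as \cite{Barman,RR,Tinarrage} need a bound on the size of the performance vectors, and there is none here.

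Our proofs start by counting active constraints, as in \cite{Dubins} and in iterative rounding \cite{LRS}. The main difficulty is that the effective number of criteria, $s/a$, need not be an integer. It is resolved in Lemma \ref{LSeg}, where one reference lottery is replaced by a segment of lotteries, and the pigeonhole principle by a connectedness argument.

Section \ref{SecMain} contains the definitions and the statements. The lemmas are gathered in Section \ref{SecPrelim}, and the theorems are derived from them in Section \ref{SecProof}. Section \ref{SecConcl} concludes.

\section{Problem statement and main results}\label{SecMain}

We first recall the framework of \cite{PZ} and define mixtures with given weights. Throughout, $0\cdot\infty:=0$, and inequalities between vectors are componentwise.

\subsection{Basic definitions}

\begin{definition}[Convex space]
A cone is a commutative monoid $(X,+,{\bf 0})$ with a multiplication by scalars $p,q\in[0,\infty)$ such that
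$$p(x+y)=px+py,\quad (p+q)x=px+qx,\quad p(qx)=(pq)x,\quad 1x=x,\quad 0x={\bf 0}.$$
A convex space is a nonempty subset $E$ of a cone that contains $px+(1-p)y$ whenever $x,y\in E$ and $p\in[0,1]$.
\end{definition}

\begin{definition}[Extreme point and affine function]
A point $z\in E$ is extreme if $z=px+(1-p)y$ with $x,y\in E$ and $p\in(0,1)$ forces $x=y=z$. A function $f:E\to(-\infty,\infty]$ is affine if $f(px+(1-p)y)=pf(x)+(1-p)f(y)$ for all $x,y\in E$ and $p\in[0,1]$.
\end{definition}

Let $E$ carry a topology, which is not assumed to be Hausdorff or compatible with the operations. We write $\CE$ for the set of lower semicontinuous affine functions on $E$ that are bounded below. This set is called total if it separates the points of $E$. It is closed under multiplication by positive numbers, increasing pointwise limits, and countable sums of nonnegative functions.

\begin{definition}[Mixture with prescribed weights]
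A weight sequence is a sequence $\alpha=(\alpha_i)_{i\ge1}$ with $\alpha_1\ge\alpha_2\ge\dots\ge0$ and $\sum_i\alpha_i=1$. An $\alpha$-mixture is a point $\sum_i\alpha_ix_i$, where the $x_i$ are extreme points of $E$ taking finitely many distinct values. The sum means the finite convex combination obtained by collecting equal points.
\end{definition}

\subsection{Problem statement and main results}

Fix an index set $I$, which is either $\{0,1,\dots,J\}$ or $\{0,1,2,\dots\}$. For $W_j\in\CE$, $j\in I$, and real numbers $d_j$, $j\in I\setminus\{0\}$, consider the problem
\begin{eqnarray}\label{P}
&&\mbox{Minimize over $x\in E$: } W_0(x)\nonumber\\
&&\mbox{subject to } W_j(x)\le d_j,\quad j\in I\setminus\{0\}.
\end{eqnarray}
We call it \emph{regular} if $E$ is compact, $\CE$ is total, a feasible point exists, and all the $W_j$ are nonnegative. The first three assumptions are those of \cite{PZ}. The last one is achieved by subtracting a lower bound of $W_j$ from both $W_j$ and $d_j$. The feasible set of a regular problem is closed, so the minimum is attained. We denote it by $d_0\in[0,\infty]$.

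Fix factors $c=(c_j)_{j\in I}$ with $c_j\in[1,\infty)$. A point $x\in E$ is called \emph{$c$-optimal} if
$$W_j(x)\le c_jd_j\quad\mbox{for all } j\in I.$$
For $c_j\equiv1$, this is optimality. Put
$$a:=\sup_{j\in I}\frac1{c_j}\in(0,1],\qquad s:=\sum_{j\in I}\frac1{c_j}\in[a,\infty].$$

\begin{theorem}\label{T1}
Let $\alpha$ be a weight sequence. Every regular problem (\ref{P}) has a $c$-optimal $\alpha$-mixture if and only if
\begin{equation}\label{Crit}
a\sum_{i=1}^{l-1}\alpha_i+s\,\alpha_l\le1\quad\mbox{for all } l\ge1.
\end{equation}
When (\ref{Crit}) holds, at most $\lceil s/a\rceil$ distinct extreme points are needed. When it fails, there is a counterexample in which $E$ is a finite dimensional simplex.
\end{theorem}

\begin{theorem}\label{T2}
Let $k\ge1$ be an integer. Every regular problem (\ref{P}) has a $c$-optimal convex combination of at most $k$ extreme points if and only if $s\le k$.
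\end{theorem}

The sufficiency of (\ref{Crit}) comes from a stronger statement, in which the weights are revealed one at a time and in any order.

\begin{theorem}\label{T3}
Suppose $s<\infty$ and problem (\ref{P}) is regular. Then there are a set of at most $\lceil s/a\rceil$ extreme points of $E$ and a rule with the following property. Given positive numbers $t_1,t_2,\dots$, the rule selects points $x_1,x_2,\dots$ from this set, with $x_l$ depending only on $t_1,\dots,t_l$, so that for all $l$ and all $j\in I$,
\begin{equation}\label{Online}
\sum_{i=1}^l t_iW_j(x_i)\le c_jd_j\max_{1\le h\le l}\left(a\sum_{i=1}^{h-1}t_i+s\,t_h\right).
\end{equation}
\end{theorem}

Let us say that $\alpha$ is \emph{$c$-universal} if every regular problem has a $c$-optimal $\alpha$-mixture.

\begin{corollary}\label{Cor}
Suppose $s<\infty$.
\begin{itemize}
\item[(a)] The sequence of $k$ equal weights is $c$-universal if and only if $a+(s-a)/k\le1$. Moreover, each regular problem has a single sequence of extreme points $x_1,x_2,\dots$ such that
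$$W_j\left(\sum_{i=1}^k\frac1k x_i\right)\le\left(a+\frac{s-a}{k}\right)c_jd_j\quad\mbox{for all } k\ge1,~j\in I.$$
\item[(b)] The weights $\alpha_i=(1-\beta)\beta^{i-1}$, where $\beta\in(0,1)$, are $c$-universal if and only if $\beta\ge1-1/s$.
\item[(c)] A $c$-universal sequence with at most $k$ nonzero weights exists if and only if $a\le1-(1-a/s)^k$.
\end{itemize}
\end{corollary}

For instance, take $J=1$, $c=(1,3/2)$ and $\beta=2/5$ in (b). The subsums of $\sum_i\alpha_i$ form a Cantor set of measure zero. Nevertheless, in every regular problem these weights achieve the optimal value or better, while exceeding the constraint by a factor of at most $3/2$.

These results apply to Markov decision processes. Under the assumptions of \cite[Theorem 2]{PZ2}, some lottery over finitely many deterministic stationary strategies is optimal. Taking for $E$ the simplex of lotteries over its support, we obtain the sufficiency statements with deterministic stationary strategies in place of extreme points. The conditions remain necessary, because our counterexamples are one-step decision problems.

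For the last theorem, let $I=\{0,\dots,J\}$, $\vec W=(W_0,\dots,W_J)$ and $1\le k\le J+1$. A norm on $\RR^{J+1}$ is symmetric if it is invariant under permutations and sign changes of the coordinates. Consider a nonzero vector $\vec u$, with the criteria labelled so that $u_0\ge\dots\ge u_J\ge0$. Let $r$ be the least index in $\{0,\dots,k-1\}$ such that $(k-r)u_r\le\sum_{j\ge r}u_j$; the index $k-1$ always qualifies. Put
$$\tau:=\frac1{k-r}\sum_{j\ge r}u_j,\qquad \vec u^{\,[k]}:=(u_0,\dots,u_{r-1},\underbrace{\tau,\dots,\tau}_{k-r},0,\dots,0).$$
If $r\ge1$, the minimality of $r$ gives $u_{r-1}>\tau$. Hence the entries of $\vec u^{\,[k]}$ are nonincreasing.

\begin{theorem}\label{T4}
\begin{itemize}
\item[(a)] Suppose $E$ is compact, $\CE$ is total, $W_0,\dots,W_J\in\CE$ are nonnegative, and $\vec W(x)\le\vec u$ for some $x\in E$. Then there is a convex combination $y$ of at most $k$ extreme points such that $\|\vec W(y)\|\le\|\vec u^{\,[k]}\|$ for all symmetric norms simultaneously.
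\item[(b)] For each $\vec u$, each $k$ and each symmetric norm, there are $E$ and $\vec W$ as in (a) such that every convex combination $y$ of at most $k$ extreme points satisfies $\|\vec W(y)\|\ge\|\vec u^{\,[k]}\|$.
\end{itemize}
\end{theorem}

For the Euclidean norm, $\|\vec u^{\,[k]}\|$ is the $k$-support norm of $\vec u$, introduced in \cite{AFS} for sparse prediction.

\section{Preliminary results}\label{SecPrelim}

In Proposition \ref{PropPZ} and Lemmas \ref{LRed} and \ref{LSeg}, $E$ is a compact convex space and $\CE$ is total. The topology enters these lemmas only through the following known result.

\begin{proposition}[Piunovskiy and Zhang]\label{PropPZ}
Let $V_0,\dots,V_n\in\CE$ and $b_1,\dots,b_n\in\RR$. If the constraints $V_j(x)\le b_j$, $j=1,\dots,n$, are satisfied by some $x\in E$, then the minimum of $V_0$ under these constraints is attained at a convex combination of at most $n+1$ extreme points of $E$.
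\end{proposition}
\par\noindent\textit{Proof.} This is \cite[Theorem 2.1]{PZ}. $\hfill\Box$

\begin{lemma}\label{LDir}
Let $g_1,\dots,g_q$ be linear functionals on $\RR^m$, where $1\le q\le m-1$. Then there is a nonzero $v\in\RR^m$ such that $\sum_iv_i=0$, $g_1(v)=\dots=g_{q-1}(v)=0$ and $g_q(v)\le0$. Every such $v$ has a negative entry.
\end{lemma}
\par\noindent\textit{Proof.} The $q$ homogeneous equations in $m>q$ unknowns have a nonzero solution. Change its sign if necessary. A nonzero vector with zero sum has a negative entry. $\hfill\Box$

\medskip
The next lemma bounds the size of a mixture by the sum of its costs, regardless of how many cost functions there are.

\begin{lemma}\label{LRed}
Let $V_0,\dots,V_n\in\CE$ be nonnegative, let $x\in E$ satisfy $V_j(x)\le1$ for all $j$, and let $S\subseteq\{0,\dots,n\}$. Then there is a convex combination $y=\sum_{i=1}^m\lambda_iz_i$ of extreme points, with all $\lambda_i>0$, such that:
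\begin{itemize}
\item[(a)] $V_j(y)\le1$ for all $j$, and $\sum_{j\in S}V_j(y)\le\sum_{j\in S}V_j(x)$;
\item[(b)] if $m\ge2$, then $V_j(y)=1$ for at least $m-1$ indices $j$, and $\sum_{j=0}^nV_j(y)>m-1$.
\end{itemize}
\end{lemma}
\par\noindent\textit{Proof.} Proposition \ref{PropPZ} with $b_j=V_j(x)$ shows that combinations satisfying (a) exist. Choose one with the least $m$ and, subject to this, with the largest number of elements in $Z:=\{j:V_j(y)=1\}$. Assume $m\ge2$. Since $\lambda_i>0$, all the numbers $V_j(z_i)$ are finite. Thus
\begin{equation}\label{fj}
f_j(v):=\sum_{i=1}^mv_iV_j(z_i)
\end{equation}
is a linear functional on $\RR^m$ with nonnegative coefficients, and $f_j(\lambda)=V_j(y)$.

Suppose $|Z|\le m-2$. Lemma \ref{LDir} gives $v\ne0$ with $\sum_iv_i=0$, $f_j(v)=0$ for $j\in Z$, and $\sum_{j\in S}f_j(v)\le0$. Let $\xi$ be the largest number such that $\lambda+\xi v\ge0$ and $f_j(\lambda+\xi v)\le1$ for all $j$. It is positive and finite. The combination with weights $\lambda+\xi v$ satisfies (a). Either one of these weights is zero, or the set $Z$ has grown. Both possibilities contradict the choice of $y$. Hence $|Z|\ge m-1$.

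Now suppose $\sum_jV_j(y)\le m-1$. Then $|Z|=m-1$ and $V_j(y)=0$ for $j\notin Z$, so that $f_j\equiv0$ for $j\notin Z$. By Lemma \ref{LDir}, there is $v\ne0$ with $\sum_iv_i=0$ and $f_j(v)\le0$ for all $j$. Moving from $\lambda$ in the direction $v$ until a weight vanishes preserves (a). This contradicts the minimality of $m$. $\hfill\Box$

\medskip
We come to the key lemma. In it, $L_i$ is the weight already assigned to the point $z_i$, $B$ is the total capacity, and $t$ is the next weight. We write $e_i$ for the $i$-th unit vector.

\begin{lemma}\label{LSeg}
Let $\sigma\ge1$ be a real number. Let $V_0,\dots,V_n\in\CE$ be nonnegative, and let $x\in E$ satisfy $V_j(x)\le1$ for all $j$ and $\sum_jV_j(x)\le\sigma$. Then there are extreme points $z_1,\dots,z_m$, with $m\le\lceil\sigma\rceil$, and a nonempty set $\Lambda$ of probability vectors in $\RR^m$, such that the following assertions hold.
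\begin{itemize}
\item[(a)] $\sum_i\mu_iV_j(z_i)\le1$ for all $\mu\in\Lambda$ and all $j$.
\item[(b)] Let $B,t>0$ and $L\in[0,\infty)^m$. If $L\le B\mu$ for some $\mu\in\Lambda$ and $\sum_iL_i+\sigma t\le B$, then $L+te_i\le B\mu'$ for some index $i$ and some $\mu'\in\Lambda$.
\end{itemize}
\end{lemma}
\par\noindent\textit{Proof.} Take $y=\sum_{i=1}^m\lambda_iz_i$ from Lemma \ref{LRed} with $S=\{0,\dots,n\}$, and define $f_j$ by (\ref{fj}). Then $\sum_jf_j(\lambda)\le\sigma$ and $m-1<\sigma$, so $m\le\lceil\sigma\rceil$.

If $m\le\sigma$, put $\Lambda=\{\lambda\}$. Assertion (a) is clear. In (b), the $m$ entries of $B\lambda-L$ are nonnegative and sum to at least $mt$, so one of them is at least $t$.

It remains to consider $m>\sigma$. Then $m\ge2$ and
$$\rho:=\sigma-(m-1)\in(0,1).$$
By Lemma \ref{LRed}(b), there is a set $Z$ of $m-1$ indices with $f_j(\lambda)=1$. Consequently, $f_j(\lambda)\le\rho$ for $j\notin Z$. Using Lemma \ref{LDir}, choose $v\ne0$ with $\sum_iv_i=0$ and $f_j(v)\le0$ for $j\in Z$. Let $\xi^*\in(0,\infty)$ be the largest $\xi$ such that
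$$0\le\lambda+\xi v\le\lambda/\rho,$$
and put $\Lambda:=\{\lambda+\xi v:~0\le\xi\le\xi^*\}$.

(a) Let $\mu\in\Lambda$. For $j\in Z$, we have $f_j(\mu)\le f_j(\lambda)=1$ by the choice of $v$. For $j\notin Z$, we have $f_j(\mu)\le f_j(\lambda)/\rho\le1$, because $\mu\le\lambda/\rho$ and the coefficients of $f_j$ are nonnegative.

(b) Suppose the conclusion fails. Put
$$R(\xi):=B(\lambda+\xi v)-L,\qquad \Xi:=\{\xi\in[0,\xi^*]:~R(\xi)\ge0\}.$$
The set $\Xi$ is closed, and it is nonempty by assumption. Let $\xi\in\Xi$. Every entry of $R(\xi)$ is smaller than $t$, since otherwise the conclusion would hold with $\mu'=\lambda+\xi v$. On the other hand, these entries sum to $B-\sum_iL_i\ge(m-1+\rho)t$. Therefore
\begin{equation}\label{Trap}
\rho t<R_i(\xi)<t\quad\mbox{for all } i \mbox{ and all } \xi\in\Xi.
\end{equation}
The left inequality shows that $\Xi$ is open in $[0,\xi^*]$. By connectedness, $\Xi=[0,\xi^*]$.

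By (\ref{Trap}) and $L\ge0$, all the entries of $\lambda+\xi^*v$ are positive. The maximality of $\xi^*$ then yields an index $i$ with $\lambda_i+\xi^*v_i=\lambda_i/\rho$. Using $L_i\ge0$, $\rho<1$, and (\ref{Trap}) at $\xi=0$, we obtain
$$R_i(\xi^*)=\frac{B\lambda_i}{\rho}-L_i\ge\frac{B\lambda_i-L_i}{\rho}=\frac{R_i(0)}{\rho}>t.$$
This contradicts (\ref{Trap}) at $\xi=\xi^*$. $\hfill\Box$

\medskip
The counterexamples for Theorems \ref{T1} and \ref{T2} are supplied by the next lemma.

\begin{lemma}\label{LSimplex}
Let $K\subseteq I$ be finite with $0\in K$, and let $\kappa_j>0$, $j\in K$, satisfy $\sum_{j\in K}\kappa_j/c_j>1$. Let $E$ be the simplex of probability vectors $x=(x(j))_{j\in K}$. Then there is a regular problem (\ref{P}) on $E$ in which every $c$-optimal point satisfies $x(j)<\kappa_j$ for all $j\in K$.
\end{lemma}
\par\noindent\textit{Proof.} Let $\pi$ be the probability vector proportional to $(\kappa_j/c_j)_{j\in K}$, so that $c_j\pi_j<\kappa_j$. Put $W_j(x)=x(j)/\pi_j$ for $j\in K$, $W_j\equiv0$ for $j\notin K$, and $d_j=1$ for $j\ne0$. The point $\pi$ is feasible, so the problem is regular. Each feasible $x$ has $x(j)\le\pi_j$ for $j\in K\setminus\{0\}$, and thus $x(0)\ge\pi_0$. Hence $d_0=1$, and $c$-optimality means that $x(j)\le c_j\pi_j$ for all $j\in K$. $\hfill\Box$

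\medskip
In this problem, the vertex $j$ has its own fixed capacity $\gamma_j=c_j\pi_j$, and $\sum_j\gamma_j/c_j=1$. When such capacities exist, a weighted pigeonhole argument proves the sufficiency of (\ref{Crit}). The next example shows that they need not exist, even on a segment. This is why the vector $\mu$ in Lemma \ref{LSeg} is allowed to move.

\begin{example}
Let $J=1$, $d_1=1$ and $c=(1,3/2)$. Let $E$ be a segment with endpoints $z_1,z_2$, where $\vec W(z_1)=(4/5,2)$ and $\vec W(z_2)=(6/5,0)$. The midpoint is optimal, and $d_0=1$. The capacities $\gamma_1,\gamma_2\ge0$ that satisfy
$$\gamma_1\vec W(z_1)+\gamma_2\vec W(z_2)\le(c_0d_0,c_1d_1)$$
form the polygon with vertices $(0,0)$, $(3/4,0)$, $(3/4,1/3)$ and $(0,5/6)$. On this polygon, both $\gamma_1/c_0+\gamma_2/c_1$ and $\gamma_1/c_1+\gamma_2/c_0$ are at most $35/36<1$.
\end{example}

\section{Proofs of the main results}\label{SecProof}

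\par\noindent\textit{Proof of Theorems \ref{T1}, \ref{T2} and \ref{T3}.} We proceed in five steps.

\medskip
\textit{Step 1.} Consider a regular problem with an optimal solution $x^*$, and numbers $\eta_j\in(0,1]$, $j\in I$, with $\sigma:=\sum_j\eta_j<\infty$. We claim that there are finitely many nonnegative functions $V_0,\dots,V_n\in\CE$ such that:
\begin{itemize}
\item[(i)] $V_j(x^*)\le1$ for all $j$, and $\sum_{j=0}^nV_j(x^*)\le\sigma$;
\item[(ii)] if $x_1,\dots,x_l\in E$ and $B,t_1,\dots,t_l\in(0,\infty)$ satisfy $\sum_it_iV_j(x_i)\le B$ for $j=0,\dots,n$, then $\sum_it_iW_j(x_i)\le Bd_j/\eta_j$ for all $j\in I$.
\end{itemize}

For $j\in I$, define
$$U_j:=\begin{cases}\eta_jW_j/d_j&\mbox{if } 0<d_j<\infty,\\ \sup_{N\ge1}NW_j&\mbox{if } d_j=0,\\ 0&\mbox{if } d_j=\infty.\end{cases}$$
Then $U_j\in\CE$, $U_j\ge0$ and $U_j(x^*)\le\eta_j$. In all three cases, $\sum_it_iU_j(x_i)\le B$ implies $\sum_it_iW_j(x_i)\le Bd_j/\eta_j$. Indeed, in the second case it forces $W_j(x_i)=0$ for every $i$, and the other two cases are immediate.

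If $I$ is finite, take $V_j=U_j$. Otherwise, choose $n$ with $\sum_{j\ge n}\eta_j\le1$, and put $V_j=U_j$ for $j<n$ and $V_n=\sum_{j\ge n}U_j$. Then (i) holds. So does (ii), since each $U_j$ is bounded above by one of $V_0,\dots,V_n$.

\medskip
\textit{Step 2.} Theorem \ref{T3} holds.

Apply Step 1 with $\eta_j=1/(ac_j)$, so that $\sigma=s/a\ge1$. By (i), Lemma \ref{LSeg} provides extreme points $z_1,\dots,z_m$, with $m\le\lceil s/a\rceil$, and a set $\Lambda$. Put
$$B_0:=0,\qquad B_l:=\max_{1\le h\le l}\left(\sum_{i=1}^{h-1}t_i+\sigma t_h\right).$$
Starting from $L^0=0$, we construct vectors $L^l\ge0$ with entry sum $t_1+\dots+t_l$, such that $L^l\le B_l\mu^l$ for some $\mu^l\in\Lambda$.

Suppose $L^{l-1}$ has been constructed and $t_l$ is revealed. Since $B_l\ge B_{l-1}$, we have $L^{l-1}\le B_l\mu^{l-1}$. By the definition of $B_l$, we also have $\sum_iL^{l-1}_i+\sigma t_l\le B_l$. According to Lemma \ref{LSeg}(b), there is an index $i$ such that $L^{l-1}+t_le_i\le B_l\mu^l$ for some $\mu^l\in\Lambda$. Take the least such $i$, and put $x_l:=z_i$ and $L^l:=L^{l-1}+t_le_i$. This choice depends only on $t_1,\dots,t_l$.

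By Lemma \ref{LSeg}(a), for $j=0,\dots,n$,
$$\sum_{h=1}^lt_hV_j(x_h)=\sum_{i=1}^mL^l_iV_j(z_i)\le B_l\sum_{i=1}^m\mu^l_iV_j(z_i)\le B_l.$$
Now (ii) gives $\sum_{h\le l}t_hW_j(x_h)\le aB_lc_jd_j$ for all $j\in I$, which is (\ref{Online}).

\medskip
\textit{Step 3.} Condition (\ref{Crit}) in Theorem \ref{T1} is sufficient.

For $l=1$, this condition gives $s\le1/\alpha_1<\infty$. Apply the rule of Theorem \ref{T3} to the positive terms of $\alpha$, and let $y=\sum_i\alpha_ix_i$ be the resulting $\alpha$-mixture. It involves at most $\lceil s/a\rceil$ distinct extreme points. Since $W_j$ is affine and nonnegative, $W_j(y)=\sum_i\alpha_iW_j(x_i)$. By (\ref{Crit}) and (\ref{Online}), every partial sum of this series is at most $c_jd_j$. Thus $y$ is $c$-optimal.

\medskip
\textit{Step 4.} Condition (\ref{Crit}) in Theorem \ref{T1} is necessary.

Suppose it fails for some $l$. Since $a\le1$, we have $\alpha_l>0$. By the definitions of $a$ and $s$, there are $j^*\in I$ and a finite set $K\subseteq I$ containing $0$ and $j^*$ such that
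$$\frac1{c_{j^*}}\sum_{i=1}^{l-1}\alpha_i+\alpha_l\sum_{j\in K}\frac1{c_j}>1.$$
Hence Lemma \ref{LSimplex} applies with $\kappa_{j^*}=\alpha_1+\dots+\alpha_l$ and $\kappa_j=\alpha_l$ for $j\in K\setminus\{j^*\}$.

Let $y=\sum_i\alpha_ix_i$ be any $\alpha$-mixture of vertices of the simplex. If $x_1,\dots,x_l$ all equal $e_{j^*}$, then $y(j^*)\ge\kappa_{j^*}$. Otherwise, $x_i=e_j$ for some $i\le l$ and $j\ne j^*$, and then $y(j)\ge\alpha_i\ge\alpha_l=\kappa_j$. In neither case is $y$ $c$-optimal. This completes the proof of Theorem \ref{T1}.

\medskip
\textit{Step 5.} Theorem \ref{T2} holds.

Let $s\le k$. Apply Step 1 with $\eta_j=1/c_j$, and then Lemma \ref{LRed} with $x=x^*$ and $S=\{0,\dots,n\}$. The resulting point $y=\sum_{i=1}^m\lambda_iz_i$ satisfies $\sum_jV_j(y)\le k$, so $m\le k$ by Lemma \ref{LRed}(b). Property (ii), with $t_i=\lambda_i$, $x_i=z_i$ and $B=1$, shows that $y$ is $c$-optimal.

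Let $s>k$. Choose a finite $K\subseteq I$ with $0\in K$ and $\sum_{j\in K}1/c_j>k$, and apply Lemma \ref{LSimplex} with $\kappa_j=1/k$. A convex combination of at most $k$ vertices has an entry of at least $1/k$, so it is not $c$-optimal. $\hfill\Box$

\bigskip
\par\noindent\textit{Proof of Corollary \ref{Cor}.} Since $a\le1$, the inequality in (\ref{Crit}) is automatic when $\alpha_l=0$.

(a) Among $l\le k$, the left side of (\ref{Crit}) is largest at $l=k$, where it equals $a+(s-a)/k$. The second assertion is Theorem \ref{T3} with $t_i\equiv1$.

(b) The left side of (\ref{Crit}) is $(1-\beta^{l-1})a+\beta^{l-1}s(1-\beta)$. As $a\le1$, it is at most $1$ for all $l$ exactly when $s(1-\beta)\le1$.

(c) Put $q=1-a/s\in[0,1)$ and $D_l=1-a\sum_{i\le l}\alpha_i$. Then $D_0=1$, and (\ref{Crit}) is equivalent to $D_l\ge qD_{l-1}$ for all $l$. If this holds and at most $k$ weights are nonzero, then $1-a=D_k\ge q^k$.

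Conversely, let $a\le1-q^k$. Take $\alpha_l=q^{l-1}(1-q)/(1-q^k)$ for $l\le k$, where $0^0=1$, and $\alpha_l=0$ for $l>k$. Then $\alpha_l\le q^{l-1}/s$, so the left side of (\ref{Crit}) is at most $(1-q^{l-1})+q^{l-1}=1$. $\hfill\Box$

\bigskip
\par\noindent\textit{Proof of Theorem \ref{T4}.} (a) Put $V_j=W_j/u_j$ for $j<r$; recall that $u_j>\tau\ge0$ for these $j$. For $j\in S:=\{r,\dots,J\}$, put $V_j=W_j/\tau$ if $\tau>0$, and $V_j=W_j$ if $\tau=0$. Since $u_j\le\tau$ on $S$, we have $V_j(x)\le1$ for all $j$. Moreover, $\sum_{j\in S}V_j(x)\le k-r$.

Let $y$ come from Lemma \ref{LRed}. Then $\sum_jV_j(y)\le r+(k-r)=k$, so $y$ is a combination of at most $k$ extreme points. By Lemma \ref{LRed}(a), $W_j(y)\le u_j$ for $j<r$, and $(W_j(y))_{j\in S}$ lies in the polytope
$$\Big\{p\in[0,\tau]^S:~\sum_{j\in S}p_j\le(k-r)\tau\Big\}.$$
As $k-r$ is an integer, each vertex of this polytope has entries in $\{0,\tau\}$, at most $k-r$ of which are nonzero. Hence $\vec W(y)$ is a convex combination of nonnegative vectors, each bounded above by a permutation of $\vec u^{\,[k]}$. A symmetric norm is monotone on nonnegative vectors, so $\|\vec W(y)\|\le\|\vec u^{\,[k]}\|$.

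(b) Put $M=\|\vec u^{\,[k]}\|>0$, and choose $g$ in the dual unit ball with $\langle g,\vec u^{\,[k]}\rangle=M$. This ball is convex and invariant under permutations and sign changes. Replace $g$ by the nonincreasing rearrangement of its absolute values, and then replace each of $g_r,\dots,g_{k-1}$ by their average. Neither operation leaves the ball or decreases $\langle g,\vec u^{\,[k]}\rangle$. We may therefore assume that
$$g_0\ge\dots\ge g_r=\dots=g_{k-1}\ge0.$$
Put $w_j=g_{\min\{j,r\}}$. The vector $w$ is nonincreasing and agrees with $g$ in the first $k$ entries. Also,
$$\langle w,\vec u\rangle=\sum_{j<r}g_ju_j+(k-r)g_r\tau=M.$$

Let $W_j$ be the coordinate functions on the simplex
$$E:=\{y\in[0,\infty)^{J+1}:~\langle w,y\rangle=M,\ y_j=0\mbox{ whenever } w_j=0\}.$$
Replacing $u_j$ by $0$ wherever $w_j=0$ gives a point $x\in E$ with $\vec W(x)\le\vec u$. The vertices of $E$ lie on the coordinate axes, so a combination $y$ of at most $k$ of them has at most $k$ nonzero entries. If $y^\downarrow$ is its nonincreasing rearrangement, then
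$$M=\langle w,y\rangle\le\langle w,y^\downarrow\rangle=\langle g,y^\downarrow\rangle\le\|y\|=\|\vec W(y)\|,$$
as claimed. $\hfill\Box$

\section{Conclusion}\label{SecConcl}

We determined which weights, and how many extreme points, can be fixed in advance so that every regular affine program in a convex space is solved within given factors. Both criteria are necessary and sufficient, and they involve only the sum and the supremum of the reciprocal factors. For prescribed weights, the extreme points can be selected online. The criteria describe the worst case over all regular problems; better guarantees may hold when more is known, such as upper bounds on the functions $W_j$.

\end{document}
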